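\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Lossless Flow Domain of Near-Linear Size\\ for Wasserstein Adversarial Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An image classifier is robust in the Wasserstein threat model if no cheap transport of pixel mass changes its prediction. Wegel et al.\ showed that this follows from robustness on an $L_1$-ball in a domain of flows. Their condition is not necessary, and it concerns only the 1-Wasserstein metric with $L_1$ ground distance. For general ground costs, the usual exact description of a Wasserstein ball on $N$ pixels has $N^2$ variables. We construct a ReLU network with four hidden layers and $O(N\log(N\Gamma))$ inputs and neurons that maps every $L_1$-ball around the origin exactly onto the transport ball of the same radius. The cost may be any integer matrix, or any real translation-invariant cost, with off-diagonal values in $[1,\Gamma]$. For every $p$-Wasserstein metric with $p<\infty$ and every ground norm, certification thus becomes equivalent to a single $L_1$-certification with overhead $O(N\log N)$, which is optimal up to the logarithm. All other real costs are handled to relative accuracy $\eta$ with overhead $O(N\log(N\Gamma/\eta))$. In the original setting, two hidden layers and fewer than $6N$ neurons suffice.
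\end{abstract}

\section{Introduction}

A robustness guarantee for an image classifier is only as meaningful as the distance in which it is stated. Most certification methods use $L_p$-norms, which ignore where the pixels lie. Wong et al.\ \cite{wong} proposed to measure a perturbation by the cost of transporting pixel mass. Stronger attacks in this model followed \cite{hu,wu}, and Hu et al.\ \cite{hu} stressed that the perturbed image must also respect the maximal pixel intensity.

Guarantees in this model rest on a change of domain. Ling and Okada \cite{ling} expressed the 1-Wasserstein metric with $L_1$ ground distance through flows between adjacent pixels, and Levine and Feizi \cite{levine} used these flows for randomised smoothing. Wegel et al.\ \cite[Theorem 3]{wegel} then proved that any certificate for an $L_1$-ball of flows is a certificate for the Wasserstein ball of the same radius. This \emph{vanilla} method is incomplete, because most flows do not produce images, and its loss is unbounded (appendix \ref{app}). Their \emph{fine-tuned} method is complete, but needs a certifier for general polytopes.

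Both methods are tied to one ground cost. Other costs can be treated by inserting other linear programs for optimal transport, but these are larger. On a square grid with $N$ pixels, costs that separate over the coordinates have a flow network of size $O(N^{3/2})$, due to Auricchio et al.\ \cite{auricchio} and used recently in \cite{jacobs}. For the Euclidean ground distance, the exact network of Bassetti et al.\ \cite{bassetti} has $\Theta(N^2)$ arcs, and their approximate networks grow polynomially in the inverse accuracy. For a general cost one uses all $N^2$ entries of a coupling.

In this work, we turn the implication of \cite{wegel} into an equivalence and extend it to general costs, while keeping a plain $L_1$-ball of near-linear dimension. To this end we replace the affine map that applies a flow by a small ReLU network whose image is exactly the Wasserstein ball. The network does not depend on the classifier or the radius, and the image enters only through its biases. To our knowledge, no exact representation with a subquadratic number of neurons was known for general costs.

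Several ingredients are borrowed. Adding layers to bring a specification into a standard form is an established technique \cite{shriver}. In particular, completeness alone can be had by penalising violated constraints in the output of the classifier, although this does not shrink the linear program. Our routing device is a generalised connector \cite{thompson} built from Bene\v{s} networks \cite{benes}. To evaluate a general cost we combine a random perturbation in the spirit of the isolation lemma \cite{mvv}, the exponential encoding of costs known from shortest paths \cite{yuval} and Sinkhorn scaling \cite{cuturi}, and the reconstruction of sparse graphs from power sums by Becker et al.\ \cite{becker}.

\section{Preliminaries}

Let $\X$ be a set of $N\geq2$ pixels. Colour channels may be counted as further pixels. An image is an element of the set $P(\X)$ of probability vectors on $\X$, and a classifier $F$ is any map from images to labels. We write $t_+=\max(t,0)$, component-wise for vectors.

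\subsection{Transport Costs}

A \textbf{cost} is a function $c$ on $\X\times\X$ with $c(x,x)=0$ and $1\leq c(x,y)\leq\Gamma$ for $x\neq y$. The lower bound is a normalisation. We assume neither symmetry nor the triangle inequality. A \textbf{plan} is a nonnegative matrix $\pi\in\R^{\X\times\X}$. Its marginals are its vectors of row and column sums, its mass is the sum of its entries, and its cost is $\sum c(x,y)\pi_{xy}$. For images $\mu,\nu$, let $W_c(\mu,\nu)$ be the least cost of a plan with marginals $(\mu,\nu)$. Redirecting mass $\frac12\norm{\nu-\nu'}_1$ in an optimal plan shows that
\begin{equation}\label{eq:lip}
W_c(\mu,\nu)\leq W_c(\mu,\nu')+\tfrac{\Gamma}{2}\norm{\nu-\nu'}_1\qquad\text{for all }\nu,\nu'\in P(\X).
\end{equation}

Fix an image $\mu$ and a vector $u\geq\mu$ of maximal intensities. The neighbourhood to be certified is
$$
B^c_\varepsilon(\mu)=\{\nu\in P_u\mid W_c(\mu,\nu)<\varepsilon\},\qquad P_u=\{\nu\in P(\X)\mid\nu\leq u\}.
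$$
The choice $u\equiv1$ imposes no restriction. If $c$ is the $p$-th power of a metric, then $B^c_{\varepsilon^p}(\mu)$ is the $p$-Wasserstein ball of radius $\varepsilon$.

The setting of \cite{wegel}, which we call the \textbf{grid setting}, has $\X=\{1,\dots,n\}\times\{1,\dots,m\}$, $c(x,y)=\norm{x-y}_1$ and $u\equiv1$. A flow $\delta=(\delta^\rightarrow,\delta^\downarrow)\in\mathcal F=\R^{n(m-1)+m(n-1)}$ changes an image by $A\delta=A^\rightarrow\delta^\rightarrow+A^\downarrow\delta^\downarrow$, where
$$
(A^\rightarrow\delta^\rightarrow)_{i,j}=\delta^\rightarrow_{i,j-1}-\delta^\rightarrow_{i,j},\qquad
(A^\downarrow\delta^\downarrow)_{i,j}=\delta^\downarrow_{i-1,j}-\delta^\downarrow_{i,j},
$$
and flows across the border of the image are zero.

\begin{theorem}[Ling and Okada \cite{ling}, Levine and Feizi \cite{levine}]\label{thm:flow}
In the grid setting, $W_c(\mu,\nu)=\min\{\norm{\delta}_1\mid\nu=\mu+A\delta\}$ for all images $\mu,\nu$.
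\end{theorem}

\subsection{Lossless Application Maps}

We call $\Phi:\R^M\to P_u$ a \textbf{lossless application map}, with flow domain $\R^M$, if
\begin{enumerate}
\item[(A)] $W_c(\mu,\Phi(z))\leq\norm{z}_1$ for every $z\in\R^M$, and
\item[(B)] every $\nu\in P_u$ equals $\Phi(z)$ for some $z$ with $\norm{z}_1\leq W_c(\mu,\nu)$.
\end{enumerate}
Writing $B^{L_1}_\varepsilon(0)=\{z\mid\norm z_1<\varepsilon\}$, such a map satisfies
\begin{equation}\label{eq:onto}
\Phi(0)=\mu\qquad\text{and}\qquad\Phi\big(B^{L_1}_\varepsilon(0)\big)=B^c_\varepsilon(\mu)\quad\text{for all }\varepsilon>0.
\end{equation}

Our maps are ReLU networks. A neuron computes the positive part of an affine function of the input and the earlier layers, and the output is an affine function of the input and all neurons. The \textbf{size} of a network is its number of inputs plus its number of neurons. At constant depth, the identity $t=t_+-(-t)_+$ removes skip connections at the price of a constant factor in size.

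The first building block turns any vector into an admissible image.

\begin{lemma}[Clipping and Balancing]\label{lem:clip}
There is a network $\rho:\R^\X\to P_u$ with two hidden layers and size $O(N)$, containing $\mu$ and $u$ only in its biases, such that
$$
\norm{\rho(\sigma)-\sigma}_1\leq2\norm{(-\sigma)_+}_1+2\norm{(\sigma-u)_+}_1+\Big|\sum\nolimits_x\sigma_x-1\Big|.
$$
In particular, $\rho$ is the identity on $P_u$.
\end{lemma}
\begin{proof}
The first layer gives the nonnegative vectors $p=(\sigma-\mu)_+-(\sigma-u)_+$ and $q=(\mu-\sigma)_+-(-\sigma)_+$. Then $\mu+p-q$ is $\sigma$ clipped to $[0,u]$, and its distance from $\sigma$ is $\beta=\norm{(-\sigma)_+}_1+\norm{(\sigma-u)_+}_1$. Number the pixels and let $P_j,Q_j$ be the sums of the first $j$ entries of $p,q$. Using $\min(s,t)=s-(s-t)_+$, the second layer gives
$$
p'_j=\min(P_j,Q_N)-\min(P_{j-1},Q_N),\qquad q'_j=\min(Q_j,P_N)-\min(Q_{j-1},P_N).
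$$
Set $\rho(\sigma)=\mu+p'-q'$. We have $0\leq p'\leq p\leq u-\mu$ and $0\leq q'\leq q\leq\mu$, and both $p'$ and $q'$ sum to $\min(P_N,Q_N)$. Hence $\rho(\sigma)\in P_u$. Its distance from $\mu+p-q$ is $|P_N-Q_N|\leq\beta+|\sum_x\sigma_x-1|$.
\end{proof}

\section{Certification}

We state the main result first and prove it in the next two subsections.

\begin{theorem}[Lossless Certification in the Flow Domain]\label{thm:main}
In each of the following cases there is a lossless application map $\Phi$ computed by a ReLU network.
\begin{enumerate}
\item[(a)] The grid setting. The network is defined on $\mathcal F$ and has two hidden layers and fewer than $6N$ neurons.
\item[(b)] $\X$ is a box in $\mathbb Z^d$, with $d$ fixed, and $c(x,y)=\phi(y-x)$ is any translation-invariant cost. The network has four hidden layers and size $O(N\log(N\Gamma))$.
\item[(c)] $\X$ is arbitrary and $c$ is any cost with integer values. The network has four hidden layers and size $O(N\log(N\Gamma))$.
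\end{enumerate}
Consequently, for every classifier $F$ and every $\varepsilon>0$,
$$
F\text{ is constant on }B^c_\varepsilon(\mu)\iff F\circ\Phi\text{ is constant on }B^{L_1}_\varepsilon(0).
$$
For an arbitrary real cost and $\eta\in(0,1)$, there is a network $\Phi$ with four hidden layers and size $O(N\log(N\Gamma/\eta))$ such that
\begin{equation}\label{eq:approx}
B^c_\varepsilon(\mu)\subseteq\Phi\big(B^{L_1}_\varepsilon(0)\big)\subseteq B^c_{\varepsilon/(1-\eta)}(\mu)\qquad\text{for all }\varepsilon>0.
\end{equation}
In all cases, $\mu$ and $u$ enter only through the biases.
\end{theorem}

For a fixed ground norm and a fixed finite order $p$ we have $\Gamma=N^{O(1)}$, so (b) gives size $O(N\log N)$. Appendix \ref{app} shows that for $u\equiv1$ every cost requires $N-1$ inputs and $N-1$ neurons.

\subsection{Certification in the Grid Setting}

Here we shrink every entry of a flow towards zero, by an amount proportional to the negative mass that the flow creates. With thresholds that vary linearly along a row, this removes the negative mass without creating any.

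\begin{lemma}[Repairing a Row]\label{lem:row}
Let $p\in\R^m$ be nonnegative, $v\geq0$ and $\delta_0=\delta_m=0$. Assume that $q_j=p_j+\delta_{j-1}-\delta_j\geq-v$ for $1\leq j\leq m$. Put
$$
\hat\delta_j=(\delta_j-jv)_+-(-\delta_j-(m-j)v)_+,\qquad\hat q_j=p_j+\hat\delta_{j-1}-\hat\delta_j.
$$
Then $|\hat\delta_j|\leq|\delta_j|$, $\hat q_j\geq0$ and $\hat q_j\geq q_j-(m-1)v$.
\end{lemma}
\begin{proof}
The first claim is immediate. We have $\hat\delta_j=h(\delta_j-jv)$ for the nondecreasing, 1-Lipschitz function $h(t)=t_+-(-t-mv)_+$. Hence $\hat\delta_j-\hat\delta_{j-1}\leq(\delta_j-\delta_{j-1}-v)_+\leq p_j$, which is the second claim. Finally, $-(m-j)v\leq\delta_j-\hat\delta_j\leq jv$ gives $q_j-\hat q_j\leq(j-1)v+(m-j)v$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}(a)]
A first layer with $2N$ neurons computes
$$
v=\norm{(-\mu-A^\rightarrow\delta^\rightarrow)_+}_1+\norm{(-\mu-A\delta)_+}_1.
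$$
Apply lemma \ref{lem:row} to each row of $\mu$ and $\delta^\rightarrow$. This gives $\hat\delta^\rightarrow$ such that $\mu'=\mu+A^\rightarrow\hat\delta^\rightarrow$ is nonnegative and
$$
\mu'+A^\downarrow\delta^\downarrow\geq\mu+A\delta-(m-1)v\geq-mv.
$$
We may therefore apply the lemma to each column of $\mu'$ and $\delta^\downarrow$, with $n$ in place of $m$ and $mv$ in place of $v$. This gives $\hat\delta^\downarrow$ such that $\Phi(\delta):=\mu+A\hat\delta$ is nonnegative. As flows conserve mass, it is an image. All thresholds are fixed multiples of $v$, so $\hat\delta$ is computed by a single further layer with $2\dim\mathcal F<4N$ neurons.

Property (A) follows from theorem \ref{thm:flow} and $\lVert\hat\delta\rVert_1\leq\norm\delta_1$. For (B), take an optimal plan from $\mu$ to $\nu$ and send each of its entries first along a row and then along a column. The resulting flow satisfies $\norm\delta_1\leq W_c(\mu,\nu)$. Both $\mu+A^\rightarrow\delta^\rightarrow$ and $\mu+A\delta=\nu$ are nonnegative, so $v=0$ and $\Phi(\delta)=\nu$.
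\end{proof}

\subsection{Certification for General Costs}

For general costs, an element of the flow domain will encode a sparse plan together with a proof of its cost. Let
$$
Q_c=\{(a,b)\mid a,b\text{ are the marginals of a plan with mass at most }1\text{ and cost at most }1\}.
$$
A \textbf{description} of $c$ is a finite system of linear inequalities whose solution set projects onto $Q_c$. Each variable is confined to a bounded interval, and some variables may be required to lie in $\{0,1\}$. The size of a description is its number of variables plus its number of inequalities. We first convert descriptions into networks, and then construct small descriptions.

\subsubsection{Feasibility}

The network must return a cheap image for every input, including inputs that encode nothing. It measures how far the input is from a solution and scales the perturbation down accordingly. The cost saved in this way pays for all errors. Scaling is not a piecewise linear operation, but on binary digits it coincides with thresholding.

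\begin{lemma}[From Descriptions to Networks]\label{lem:network}
If $c$ has a description of size $s$, then there is a lossless application map with four hidden layers and size $O(s+N\log(N\Gamma))$, containing $\mu$ and $u$ only in its biases.
\end{lemma}
\begin{proof}
\emph{Digits.} Rescale the auxiliary variables affinely to $[0,1]$. Let $r=\lceil\log_2(24N\Gamma)\rceil$, $\omega_j=2^{-j}$ for $1\leq j\leq r$ and $\omega_{r+1}=2^{-r}$. Add the equations
$$
a_x=\sum_{j=1}^{r+1}\omega_j\alpha_{xj},\qquad b_x=\sum_{j=1}^{r+1}\omega_j\beta_{xj},
$$
where the new variables, called digits, are binary for $j\leq r$ and lie in $[0,1]$ for $j=r+1$. Every number in $[0,1]$ has such an expansion, so we still have a description. Write it as $G\xi\leq g$ and $\xi_i\in\{0,1\}$ for $i\in I$. Here $\xi\in\R^k$ lists all variables, including $a$ and $b$, and the inequalities include $0\leq\xi\leq1$.

\emph{Violation.} The function $\chi(p,q)=\min(p,q)+2(-p)_++2(-q)_+$ is nonnegative and vanishes exactly if $\min(p,q)=0$. For $(S,\xi)\in\R\times\R^k$ put
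$$
v_0(S,\xi)=\norm{(G\xi-Sg)_+}_1+\sum_{i\in I}\chi(\xi_i,S-\xi_i).
$$
Its zero set is $Z=\{(S,S\xi)\mid S\geq0,\ \xi\text{ solves the description}\}$. There is a constant $H\geq1$ such that every point lies within $L_1$-distance $Hv_0$ of a point of $Z$. This is a simple error bound of Hoffman type \cite{hoffman}. Indeed, the space is covered by finitely many finitely generated cones on each of which $v_0$ is linear. Write a point as a nonnegative combination of the generators of its cone, and drop the generators $\gamma$ with $v_0(\gamma)>0$. What remains lies in $Z$, so any $H\geq1$ that bounds the finitely many ratios $\norm\gamma_1/v_0(\gamma)$ will do. Note that $H$ does not depend on $\mu$ or $u$.

\emph{The network.} For an input $z=(z_0,z')\in\R\times\R^k$ set $S=z_0+\sum_iz'_i$ and $\xi=kz'$. The first layer computes
$$
e=H\big(v_0(S,\xi)+\norm{(a-\mu)_+}_1+\norm{(\mu-a+b-u)_+}_1\big),\qquad\theta=12\Gamma e.
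$$
The second layer computes
$$
\hat a_x=\sum_j\omega_j(\alpha_{xj}-\theta)_+,\qquad\hat b_x=\sum_j\omega_j(\beta_{xj}-\theta)_+,\qquad\sigma=\mu-\hat a+\hat b.
$$
The last two layers compute $\Phi(z)=\rho(\sigma)\in P_u$ as in lemma \ref{lem:clip}. The size is as claimed.

\emph{Property (B).} Let $\nu\in P_u$ and $S=W_c(\mu,\nu)$. If $S=0$, take $z=0$. Otherwise let $(a,b)$ be the marginals of the off-diagonal part of an optimal plan. This part has cost $S$ and hence mass at most $S$, so $(a,b)$ extends to a point $(S,\xi)\in Z$. Moreover, $a\leq\mu$ and $\mu-a+b=\nu$. Take $z'=\xi/k$ and $z_0=S-\sum_iz'_i$. Since $\xi\in[0,S]^k$, we have $z\geq0$ and $\norm z_1=S$. As $e=0$, we get $\Phi(z)=\rho(\nu)=\nu$.

\emph{Property (A).} Let $z$ be arbitrary, and choose $(\bar S,\bar\xi)\in Z$ within distance $Hv_0\leq e$ of $(S,\xi)$. Bars denote entries of $\bar\xi$. Every digit of $\xi$ is at most $\bar S+e$. If $\theta\geq\bar S+e$, then $\hat a=\hat b=0$ and $\Phi(z)=\mu$, and we are done.

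Now assume $\theta<\bar S+e$, so that $\bar S>0$. Put $t=(1-\theta/\bar S)_+$ and $\tau=\mu+t(\bar b-\bar a)$. For a digit $\bar\alpha\in\{0,\bar S\}$ we have $(\bar\alpha-\theta)_+=t\bar\alpha$. For a last digit $\bar\alpha\in[0,\bar S]$, both numbers lie in $[\bar\alpha-\theta,\bar\alpha]$. Since thresholding is 1-Lipschitz,
\begin{equation}\label{eq:st}
\norm{\sigma-\tau}_1\leq e+2N2^{-r}\theta\leq2e.
\end{equation}
By the definition of $e$, both $\norm{(\bar a-\mu)_+}_1$ and $\lVert(\mu-\bar a+\bar b-u)_+\rVert_1$ are at most $e$. As $0\leq t\leq1$ and $0\leq\mu\leq u$, convexity gives
\begin{equation}\label{eq:excess}
\norm{(t\bar a-\mu)_+}_1\leq e,\qquad\norm{(\tau-u)_+}_1\leq e.
\end{equation}
There is a plan with marginals $(t\bar a,t\bar b)$ and cost at most $t\bar S=(\bar S-\theta)_+$. By \eqref{eq:excess} we can delete mass at most $e$ from it so that its first marginal is at most $\mu$. We then fill up the diagonal until the first marginal equals $\mu$. The second marginal is now an image $\nu'$ with
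$$
W_c(\mu,\nu')\leq(\bar S-\theta)_+,\qquad\norm{\nu'-\tau}_1\leq2e.
$$
By \eqref{eq:st}, $\norm{\sigma-\nu'}_1\leq4e$ and thus $\norm{(-\sigma)_+}_1\leq4e$. By \eqref{eq:st} and \eqref{eq:excess}, $\norm{(\sigma-u)_+}_1\leq3e$. Since $\tau$ sums to one, $|\sum_x\sigma_x-1|\leq2e$. Lemma \ref{lem:clip} yields $\norm{\Phi(z)-\sigma}_1\leq16e$, so $\norm{\Phi(z)-\nu'}_1\leq20e$. With \eqref{eq:lip} and $\theta<\bar S+e$ we conclude that
$$
W_c(\mu,\Phi(z))\leq(\bar S-\theta)_++10\Gamma e=\max(\bar S,\theta)-2\Gamma e\leq\bar S-e\leq S\leq\norm z_1.\qedhere
$$
\end{proof}

If we set $S=z_0$ and $\xi=z'$ instead, the same proof gives (A) and (B) with $\norm z_\infty$ in place of $\norm z_1$. Apart from (a), theorem \ref{thm:main} therefore also holds for $L_\infty$-balls.

\subsubsection{Routing}

We use the usual big-$M$ device without further comment. Since all variables are bounded, a linear constraint that is required only when a given binary variable is $1$ (or $0$) is again a linear constraint. In particular, the product of a binary and a bounded variable costs $O(1)$ inequalities.

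\begin{lemma}[Router]\label{lem:router}
Let $J\geq2$ and let $U,Y$ be nonempty sets with at most $J$ elements. There are $O(J\log J)$ binary variables such that each of their assignments determines a map $\ell:U\to Y$, and every map occurs. For bounded variables $p\in\R^U$ and $q\in\R^Y$, each of the relations
$$
\text{(read)}\quad p_i=q_{\ell(i)}\ \text{ for all }i,\qquad\qquad\text{(sum)}\quad q_y=\sum_{i:\,\ell(i)=y}p_i\ \text{ for all }y
$$
can be imposed with $O(J\log J)$ further bounded variables and inequalities.
\end{lemma}
\begin{proof}
Round $J$ up to a power of two. The Bene\v{s} network \cite{benes} is an acyclic digraph with $J$ sources, $J$ sinks, $O(J\log J)$ vertices and out-degrees at most two, in which every bijection from sources to sinks is realised by vertex-disjoint paths. Take two copies. From the $j$-th sink of the first copy add an arc to the $j$-th source of the second copy and, if $j<J$, an arc to the next sink of the first copy. Identify $U$ with a set of sources of the first copy, and merge sinks of the second copy until they correspond to $Y$.

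At each vertex with two outgoing arcs, a binary variable selects one. A single outgoing arc is always selected. Following selected arcs defines $\ell$. To realise a given map, use the first copy to place each fibre on consecutive sinks. Walk along the added arcs to the last sink of the fibre and enter the second copy there. That copy connects these entry points to their distinct targets.

For (read), give each vertex a variable equal to that of its selected successor, using $p$ on $U$ and $q$ on $Y$. For (sum), give each arc a variable that vanishes unless the arc is selected. Impose flow conservation with supplies $p$ on $U$, demands $q$ on $Y$ and no supply elsewhere.
\end{proof}

\begin{lemma}[Translation-Invariant Costs]\label{lem:ti}
Every cost as in theorem \ref{thm:main}(b) has a description of size $O(N\log N)$.
\end{lemma}
\begin{proof}
Take $2N$ slots $i$ with masses $w_i\geq0$ and $\sum_iw_i\leq1$. Three routers assign to each slot a source $x_i\in\X$, a target $y_i\in\X$ and a displacement $t_i\in\X-\X$. The last set has fewer than $2^dN$ elements. Read the coordinates of $x_i,y_i,t_i$ into the slot and require $y_i-x_i=t_i$. Sum the masses through the three routers to obtain vectors $a$, $b$ and $h$, and require $\sum_t\phi(t)h_t\leq1$.

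The left-hand side is the cost of the plan that sends mass $w_i$ from $x_i$ to $y_i$, so every solution has $(a,b)\in Q_c$. Conversely, for $(a,b)\in Q_c$ there is an optimal plan that is a vertex of the transportation polytope. It has fewer than $2N$ nonzero entries, so it fits into the slots. Unused slots get mass zero and $x_i=y_i$.
\end{proof}

\subsubsection{Arbitrary Cost Matrices}

A general cost is a table with $N^2$ entries, and a router into this table would be too large. However, we only need the entries on the support of an optimal plan, and there the cost is a sum of two dual potentials. It remains to verify on which pairs the potentials are tight. After a perturbation of the cost, two matrix-vector products achieve this.

Let $c$ and, without loss of generality, $\Gamma$ be integral, and identify $\X$ with $\{1,\dots,N\}$. Put $K=2N^4$ and $D=NK(\Gamma+1)$. For $\zeta\in\{0,\dots,K-1\}^{\X\times\X}$ let
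$$
c'=NKc+\zeta,\qquad\text{so that }0\leq c'\leq D.
$$
Potentials $f,g\in\R^\X$ are \emph{feasible} if $f_x+g_y\leq c'(x,y)$ for all $x,y$. Their \emph{tight graph} $T(f,g)$ is the bipartite graph on two copies of $\X$ whose edges are the pairs with $f_x+g_y=c'(x,y)$.

\begin{lemma}[Sparse Tight Graphs]\label{lem:sparse}
There is a choice of $\zeta$ with the following properties.
\begin{enumerate}
\item[(i)] For all $f,g$, every nonempty subgraph of $T(f,g)$ has a vertex of degree at most three. In particular, $T(f,g)$ has at most $6N$ edges.
\item[(ii)] For every $(a,b)\in Q_c$ there are feasible integer potentials $f,g\in[-D,D]^\X$ and a $c$-optimal plan with marginals $(a,b)$ that is supported on $T(f,g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the entries of $\zeta$ independently and uniformly. If (i) fails, some tight graph contains a connected subgraph of minimum degree at least four. It then contains, for some $k$, a connected subgraph with $k$ vertices and exactly $2k$ edges. There are at most $N^{4k}$ candidates for this subgraph. If all edges of a candidate are tight, the values of $c'$ on a spanning tree determine its values on the other $k+1$ edges. This has probability at most $K^{-k-1}$. Hence (i) fails with probability at most $\sum_{k\geq1}N^{4k}K^{-k-1}=1/K<1$.

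Property (ii) holds for every $\zeta$. Let $\pi$ be $c'$-optimal for $(a,b)$. If it were not $c$-optimal, we could push mass around a simple alternating cycle and lower the $c$-cost, by at least one per unit because $c$ is integral. At most $N$ entries increase, so the $c'$-cost would change by at most $-NK+N(K-1)<0$ per unit, a contradiction. By duality and total unimodularity, $\pi$ is supported on the tight graph of some feasible integer potentials. Shift them in opposite directions so that $\max_yg_y=0$. Replace $f_x$ by $\min_y(c'(x,y)-g_y)\in[0,D]$, and then $g_y$ by $\min_x(c'(x,y)-f_x)\in[-D,D]$. These replacements preserve feasibility and decrease no potential, so tight pairs stay tight.
\end{proof}

Fix such a $\zeta$, and define
$$
\psi(x)=\sum_{j=0}^3(7N^4)^jx^j,\qquad\Lambda=7N\psi(N).
$$

\begin{lemma}[Verifying the Tight Graph]\label{lem:test}
Let $f,g$ be integer potentials and let $E$ be a multiset of at most $6N$ pairs in $\X\times\X$. The $2N$ conditions
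\begin{equation}\label{eq:test}
\begin{aligned}
\Big|\Lambda^{f_x}\sum_{y\in\X}\psi(y)\Lambda^{-c'(x,y)}\Lambda^{g_y}-\sum_{y:\,(x,y)\in E}\psi(y)\Big|&\leq\tfrac12\qquad(x\in\X),\\
\Big|\Lambda^{g_y}\sum_{x\in\X}\psi(x)\Lambda^{-c'(x,y)}\Lambda^{f_x}-\sum_{x:\,(x,y)\in E}\psi(x)\Big|&\leq\tfrac12\qquad(y\in\X)
\end{aligned}
\end{equation}
hold if and only if $f,g$ are feasible and $E$ is the edge set of $T(f,g)$.
\end{lemma}
\begin{proof}
If $f_x+g_y>c'(x,y)$ for some pair, the first term in the condition for $x$ is at least $\Lambda$, and the second is at most $6N\psi(N)$. The condition then fails.

Now let $f,g$ be feasible. In each condition, the pairs that are not tight contribute between $0$ and $N\psi(N)/\Lambda=1/7$ to the first term. The tight pairs contribute the sum of $\psi$ over the neighbours in $T=T(f,g)$. As $\psi$ is integral, \eqref{eq:test} says precisely that at every vertex the sums of $\psi$ over the neighbours in $T$ and in $E$ agree. This certainly holds if $E=T$.

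For the converse we use the peeling argument of \cite{becker}. Consider the sum of $\psi$ over a multiset of at most $6N$ pixels. Its digits in base $7N^4$ are the cardinality and the first three power sums of the multiset, since each of these is at most $6N^4$. By lemma \ref{lem:sparse}(i), some vertex has degree at most three in $T$. It has the same degree in $E$ and, by Newton's identities, the same neighbours. Delete it from both graphs. The sums still agree at all other vertices, so induction gives $E=T$.
\end{proof}

\begin{lemma}[Integer Costs]\label{lem:int}
Every integer cost has a description of size $O(N\log(N\Gamma))$.
\end{lemma}
\begin{proof}
Write each $f_x$ and each $g_y$ as $-D$ plus a binary number with $\lceil\log_2(2D+1)\rceil$ bits. A bounded variable can then be multiplied by $\Lambda^{f_x}$ or $\Lambda^{g_y}$ with $O(\log D)$ variables and inequalities: multiply it by the constant $\Lambda^{-D}$, and then, for $j=0,1,\dots$ in turn, by the constant $\Lambda^{2^j}$ if bit $j$ is set. We form all $\Lambda^{f_x}$ and $\Lambda^{g_y}$ in this way. Each sum over $\X$ in \eqref{eq:test} is then given by one linear equation, and one more multiplication yields the first term of the condition.

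Take $6N$ slots $i$. Each has a binary flag $\gamma_i$, a mass $w_i\in[0,\gamma_i]$ and a price $\kappa_i$, which is a binary number with $\lceil\log_2(\Gamma+1)\rceil$ bits. Two routers assign pixels $x_i$ and $y_i$ to the slots. Let $E$ be the multiset of pairs $(x_i,y_i)$ with $\gamma_i=1$. Read $\psi(x_i)$, $f_{x_i}$, $\psi(y_i)$ and $g_{y_i}$ into slot $i$. Summing $\gamma_i\psi(y_i)$ through the first router and $\gamma_i\psi(x_i)$ through the second gives the second terms in \eqref{eq:test}. Summing the masses gives $a$ and $b$. We require \eqref{eq:test} and
$$
0\leq f_{x_i}+g_{y_i}-NK\kappa_i\leq K-1\ \text{ if }\gamma_i=1,\qquad\sum_iw_i\leq1,\qquad\sum_i\kappa_iw_i\leq1,
$$
where the products $\kappa_iw_i$ are formed bit by bit. The total size is $O(N\log N+N\log D)=O(N\log(N\Gamma))$.

In any solution, every pair in $E$ is tight by lemma \ref{lem:test}. For $\gamma_i=1$ this means $f_{x_i}+g_{y_i}=NKc(x_i,y_i)+\zeta(x_i,y_i)$, which forces $\kappa_i=c(x_i,y_i)$. The slots thus form a plan with marginals $(a,b)$ whose mass and cost are at most one.

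Conversely, let $(a,b)\in Q_c$ and take the plan and potentials of lemma \ref{lem:sparse}(ii). Give every edge of $T(f,g)$ one flagged slot, with the mass that the plan puts on it (possibly zero) and its true price. This is possible by lemma \ref{lem:sparse}(i). Leave the other slots unflagged. By lemma \ref{lem:test} and the optimality of the plan, all constraints hold.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}, remaining parts]
Parts (b) and (c) follow from lemma \ref{lem:network} combined with lemmas \ref{lem:ti} and \ref{lem:int}. The equivalence for classifiers follows from \eqref{eq:onto}. For a real cost, $\hat c=\lfloor c/\eta\rfloor$ is an integer cost bounded by $\Gamma/\eta$, and $(1-\eta)c\leq\eta\hat c\leq c$. Let $\hat\Phi$ be the network from (c) for $\hat c$ and put $\Phi(z)=\hat\Phi(z/\eta)$. It maps $B^{L_1}_\varepsilon(0)$ onto $\{\nu\in P_u\mid\eta W_{\hat c}(\mu,\nu)<\varepsilon\}$, which gives \eqref{eq:approx}.
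\end{proof}

\subsection{Overview}

The resulting \textbf{lossless certification procedure} has three steps.
\begin{enumerate}
\item Build the weights of $\Phi$ once for the chosen cost.
\item Insert the image $\mu$ and the intensity bounds $u$ into the biases. No reference distribution is needed.
\item Run an $L_1$-certifier on $F\circ\Phi$ at the origin.
\end{enumerate}
Every radius certified in this way is valid for $W_c$. In cases (a) to (c), a complete certifier returns the exact robust radius. Table \ref{tab} compares the sizes.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Cost & Earlier exact domain (polytope) & Theorem \ref{thm:main} ($L_1$-ball)\\\hline
$\norm{x-y}_1$ & $O(N)$ \cite{wegel} & $O(N)$\\
$\norm{x-y}_p^p$ & $O(N^{3/2})$ \cite{auricchio} & $O(N\log N)$\\
$\norm{x-y}_2$ & $\Theta(N^2)$ \cite{bassetti} & $O(N\log N)$\\
any $\phi(y-x)$ & $\Theta(N^2)$, couplings & $O(N\log(N\Gamma))$\\
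any integer matrix & $\Theta(N^2)$, couplings & $O(N\log(N\Gamma))$
\end{tabular}
\caption{Exact representations of the transport ball on a square grid with $N$ pixels. The middle column counts variables and inequalities. The right column counts inputs and neurons.}
\label{tab}
\end{table}

These are bounds on the size of the certification problem, and we make no claim about the running time of a certifier. The added neurons are nonlinear, so they give a complete method more cases to split and an incomplete method more functions to relax. Size also does not count weights: in case (c) the $N^2$ entries of the cost are stored in them. The weights in case (a) are explicit integers of size $O(N)$. In the other cases they involve the constant $H$, and in case (c) high powers of $\Lambda$, which call for exact arithmetic.

\section{Attack}

A lossless map also transfers attacks. If an $L_1$-attack on $F\circ\Phi$ finds $z$ with $F(\Phi(z))\neq F(\mu)$, then by (A) the image $\Phi(z)$ is an adversarial example in $P_u$ of cost at most $\norm z_1$. By (B), every adversarial example is available at its true cost. The projection onto a polytope of feasible flows in the attack of \cite{wegel} can therefore be replaced by a projection onto an $L_1$-ball. We have not evaluated this attack experimentally.

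\section{Conclusion}

We showed that Wasserstein certification is equivalent to the certification of one $L_1$-ball, with an overhead that is optimal up to a logarithmic factor. This holds for all translation-invariant costs and all integer costs, with or without intensity bounds, and to any relative accuracy for the remaining real costs. It is open whether near-linear size can be reached exactly for every real cost matrix, whether the logarithm is necessary, and whether case (c) is possible with polynomially bounded weights.

\appendix
\section{Linear Maps and Lower Bounds}\label{app}

The vanilla method of \cite{wegel} can lose an arbitrary factor already for a linear classifier. In the grid setting with $n,m\geq2$, let $\mu$ be the point mass at $(1,1)$. For $\lambda>0$, let $F$ test whether $\nu_{1,1}+\lambda\nu_{2,2}\geq\frac12$. The robust radius is at least $\frac12$. However, the flow that moves mass $1/\lambda$ from the empty pixel $(2,2)$ to $(2,1)$ changes the label, so the vanilla radius is at most $1/\lambda$.

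The next lemma shows that no other affine map is lossless either, and that the sizes in theorem \ref{thm:main} are nearly optimal.

\begin{lemma}[Lower Bounds]
Let $u\equiv1$.
\begin{enumerate}
\item[(i)] For every cost and every image, a lossless ReLU network has at least $N-1$ inputs and at least $N-1$ neurons.
\item[(ii)] Let $c(x,y)=1$ for all $x\neq y$, let $\mu$ be uniform and fix $0<\varepsilon\leq1/N$. An affine map that takes $B^{L_1}_\varepsilon(0)\subset\R^M$ onto $B^c_\varepsilon(\mu)$ has $M\geq N(N-1)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The network is piecewise affine and its image $P(\X)$ has dimension $N-1$, which bounds the number of inputs. Write $\Phi(z)=\Phi_0(z)+Vh(z)$, where $\Phi_0$ is affine and $h(z)$ lists the values of the neurons. If there are fewer than $N-1$ neurons, some nonconstant vector $w$ satisfies $w^\top V=0$. Then $w^\top\Phi$ is affine and bounded, hence constant. But $w^\top\nu$ is not constant on $P(\X)$.

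(ii) The closure of $B^c_\varepsilon(\mu)$ is the convex hull of the points $\mu+\varepsilon(\mathbf e_y-\mathbf e_x)$ with $x\neq y$, where $\mathbf e_x$ is a unit vector. These $N(N-1)$ points lie on a Euclidean sphere, so all of them are vertices. An affine image of a closed $L_1$-ball in $\R^M$ has at most $2M$ vertices.
\end{proof}

\end{document}
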